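# Beyond Mask Search: Near-Optimal Attention Weights Pruning in a Random Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning an attention head means finding the sparsest query-key matrix that reproduces its Softmax attention on calibration data. We give a polynomial-time algorithm that comes within a polylogarithmic factor of the optimal number of weights, with the error measured in KL divergence. The weights and the data are arbitrary. Only the basis of the residual stream is random, and this holds automatically for transformers with gain-free RMSNorm trained by SGD or Muon from Gaussian initialization. The algorithm does not search for a mask. It keeps entry $(a,b)$ with probability proportional to $1/(ab)$ and refits the kept weights by convex optimization. The result also covers pruning a single query or key projection, and the linear reconstruction loss. In a worst-case basis the same guarantee is impossible under a standard complexity assumption. In a random basis, every method that keeps the original weight values can lose a factor $\Omega(d/\log d)$, where $d$ is the model dimension.

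## 1 Introduction

Post-training pruning replaces a weight matrix of a Large Language Model (LLM) by a sparse matrix that behaves similarly on calibration data. SparseGPT [FA23] and Wanda [SLBK24] measure similarity through the linear map $XW$. Liang, Long, Shi, Song and Zhou [LLS+24] proposed to preserve the attention matrix $\mathsf{Softmax}(XWX^\top)$ instead, and sought an efficient algorithm that finds a near-optimal mask.

Their theorem analyzes gradient descent on a real-valued relaxation, assuming $XX^\top\succeq\beta I$ and a lower bound on the attention entries. It does not control the mask obtained after thresholding, and it does not compare with the best sparse matrix. So the motivating question remains: *can an efficient algorithm keep nearly as few weights as the best possible pruning of the given head?*

In the worst case it cannot (Proposition 6.2). But a hard instance hides a sparse solution in one particular basis, and a transformer computes the same function in every orthonormal basis of its residual stream [ACN+24]. If initialization and training respect this symmetry, the trained head comes in a uniformly random basis. We show that this randomness alone makes the problem tractable.

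**Key background.** Let $X_1,\dots,X_k\in\mathbb R^{n\times d}$ be the calibration inputs of a head, and let $W=W_QW_K^\top$.

**Definition 1.1 (Attention loss).** For $S\in\mathbb R^{d\times d}$, let $p_q(S)$, $q\in[kn]$, be the rows of the $k$ causal attention matrices $\mathsf{Softmax}(X_lSX_l^\top)$. We define
$$\mathcal L(S):=\frac1{kn}\sum_q \mathrm{KL}\big(p_q(W)\,\|\,p_q(S)\big).$$

By Pinsker's inequality, the Frobenius attention error of [LLS+24], averaged over sequences, is at most $n\mathcal L(S)/2$.

**Definition 1.2 (Optimal sparsity).** For a tolerance $\epsilon$ and a radius $R$, we define
$$\mathrm{OPT}(\mathcal L):=\min\{\mathrm{nnz}(S):\ \|S\|_F\le R,\ \mathcal L(S)\le\epsilon\}.$$

Both the support and the values of $S$ are free, so binary masks $M\circ W$ are included once $R\ge\|W\|_F$. The radius enters our bounds only logarithmically. An orthogonal change of basis sends $(X_l,W)$ to $(X_lU,U^\top WU)$, and sends the loss to $\mathcal L_U(S):=\mathcal L(USU^\top)$.

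**Our contributions.**

**Theorem 1.3 (Main result, informal version of Theorem 4.1).** Fix any weights, any calibration data and any $\epsilon\ge0$. Let $U$ be a uniformly random orthogonal matrix. With high probability, Algorithm 1 finds in polynomial time a matrix with loss at most $\epsilon+\eta$ and at most $\mathrm{polylog}(dknR/\eta)\cdot\mathrm{OPT}(\mathcal L_U)$ nonzero entries.

- To our knowledge, this is the first multiplicative approximation guarantee for attention weights pruning. It assumes nothing about conditioning, sequence length or small attention probabilities.
- The mask is independent of the weights and the data. In a random basis, choosing the mask optimally therefore gains at most a polylogarithmic factor.
- The result extends to individual projection matrices (Theorem 4.2), and applies to equivariantly trained models without rotating them (Corollary 4.3).
- The refit, the non-linear loss and the random basis are each needed (Section 6).

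**Roadmap.** Section 2 discusses earlier work. Section 3 gives the definitions and the algorithm. Section 4 states the main results, and Section 5 explains the techniques. Section 6 compares with other approaches, and Section 7 concludes. The remaining proofs are in the appendix.

## 2 Related Work

### 2.1 Pruning for LLMs

The problem studied here comes from [LLS+24]. Roux et al. [RZAP25] solve a convex relaxation of mask selection for the linear loss, with an additive bound on the loss after rounding. QK-Wanda [IR26] computes exact single-deletion costs for query-key products and minimizes their sum. CORP [ZY26] removes head dimensions and compensates in closed form. None of these bounds the ratio between the number of weights kept and the optimum. Random masks are known to be competitive in sparse training experiments [LCC+22].

### 2.2 Sparse Approximation and Random Bases

Natarajan's guarantee for greedy sparse regression [Nat95] depends on a condition number, and polylogarithmic approximation is hard in general [FKT15]. Larsen et al. [LFBG22] and Zhang et al. [ZZSL24] estimate how many parameters a network needs by intersecting a sublevel set with a uniformly random subspace of parameter space, in the spirit of [ALMT14].

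Our setting has far less randomness. The matrix $U$ has $O(d^2)$ degrees of freedom, while a rotation of parameter space has order $d^4$. Masks of equal size are no longer equivalent (Remark 6.3), and the optimal mask is chosen after seeing $U$. Sparse matrices under two-sided random maps appear in [DSBN15], for the different task of recovering a planted matrix. Ng [Ng04] used the rotation invariance of learning algorithms to prove lower bounds. We use it to obtain an algorithm.

## 3 Preliminary

**Notations.** We write $\|\cdot\|$ for the spectral norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. The letters $C,c$ denote positive absolute constants that may change between lines. Given $d\ge8$, $m,L,R\ge1$ and $\eta,\delta\in(0,1/2)$, we set
$$\Lambda:=\log\frac{dmLR}{\eta\delta}.$$
For numbers, $a\lesssim b$ means $a\le\Lambda^Cb$. For a random variable $\xi\ge0$, $\xi\lesssim b$ means that $\Pr[\xi>v^Cb]\le e^{-v}$ for all $v\ge\Lambda$. Equivalently, after changing $C$, $\|\xi\|_{L_p}\le p^Cb$ for all $p\ge\Lambda$.

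**Definition 3.1 (Admissible loss).** A function on a Euclidean space is *$m$-admissible* if it has the form
$$\mathcal L(S)=\min_b\sum_{\nu=1}^m\psi_\nu\big(\langle A_\nu,S\rangle-b_{q(\nu)}\big).$$
Here each $\psi_\nu:\mathbb R\to\mathbb R$ is convex, $q$ assigns the terms to groups, and the minimum is attained at a vector $b(S)$ that is continuous in $S$.

Admissible losses are convex, and they stay admissible under affine changes of variable.

The attention loss is admissible with $m\le kn^2$. Take one term for each visible query-key pair $(x,y)$, grouped by query. Set $A_\nu=xy^\top$ and
$$\psi_\nu(z)=(e^z-p_\nu z+p_\nu\log p_\nu-p_\nu)/(kn),$$
where $p_\nu$ is the original attention probability. The optimal $b_q$ is the log-partition function. If tokens have norm at most $R$, this loss is $2R^2$-Lipschitz.

The linear loss $\|X(S-W)\|_F^2$ is also admissible, because $z^2=\min_b\{2(z-b)^2+2b^2\}$.

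**Definition 3.2 (Masks).** A *mask* is a set of positions. Given $U$, it is *$\epsilon$-feasible* if it supports some $S$ with $\|S\|_F\le R$ and $\mathcal L(USU^\top)\le\epsilon$. A symmetric mask is *$t$-graded* if each row $a$ has at most $t/a$ entries. Given a partition of the indices into *levels* $I_i$ of sizes $d_i$, a symmetric mask is *$t$-layered* if each row in $I_i$ has at most $t/d_i$ entries.

**Definition 3.3 (Harmonic mask).** The mask $H(t)$ contains $(a,a)$ for all $a\le t$. Independently for each $a<b$, it contains both $(a,b)$ and $(b,a)$ with probability $\min\{1,t/(ab)\}$.

Its expected size is at most $t+t(1+\log d)^2$.

**Algorithm 1 (Harmonic pruning).** The input is the loss $\mathcal L_U$ and the parameters $\epsilon,\eta,R$.

1. If $\mathcal L_U(0)\le\epsilon+\eta$, return $0$.
2. For $t=1,2,4,\dots$:
   - Sample $H(t)$.
   - Minimize $\mathcal L_U$, to additive accuracy $\eta/2$, over matrices supported on $H(t)$ with Frobenius norm at most $R$.
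   - If the resulting matrix has loss at most $\epsilon+\eta$, return it.

Once $t\ge d^2$, the mask contains every position. So the algorithm solves $O(\log d)$ convex programs. With the ellipsoid method, each takes $\mathrm{poly}(d,\Lambda)$ operations and evaluations of the loss and a subgradient.

## 4 Main Results

**Theorem 4.1 (Main result, formal version of Theorem 1.3).** Suppose the following conditions hold.

- The loss $\mathcal L$ on $\mathbb R^{d\times d}$ is $m$-admissible.
- On the Frobenius ball of radius $R$, it is $L$-Lipschitz and its minimum is at most $\epsilon$.
- The matrix $U$ is Haar distributed on $O(d)$.

Then Algorithm 1 returns $\widetilde W$ with $\|\widetilde W\|_F\le R$ and $\mathcal L_U(\widetilde W)\le\epsilon+\eta$. With probability at least $1-\delta$ over $U$ and the masks,
$$\mathrm{nnz}(\widetilde W)\le\Lambda^C\cdot\mathrm{OPT}(\mathcal L_U).$$

*Proof.* Only the last claim needs proof, and we may assume $\mathrm{OPT}\ge1$. Fix a power of two $s<2d^2$. By Lemma A.3, outside an event of probability $e^{-2\Lambda}$, the inequality $\mathrm{OPT}\le s$ implies that some $t$-graded mask is $\epsilon$-feasible. Here $t$ is an integer with $8\le t\lesssim s$. Such a mask lies in $[D]^2$, where $D=\min\{d,t\}$.

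Partition $[D]$ into the levels $[1,8],(8,16],(16,32],\dots$, and merge an incomplete last interval with the previous one. Every $a\in I_i$ satisfies $d_i/16\le a\le2d_i$. Hence a $t$-graded mask is $16t$-layered. Also, for $t'\ge D$, the mask $H(t')$ contains the diagonal of $[D]^2$ and keeps each pair in $I_i\times I_j$ with probability at least $\min\{1,t'/(4d_id_j)\}$.

Write $U=U_0\,\mathrm{diag}(V_1,\dots,V_\ell,I)$, with independent Haar matrices $U_0\in O(d)$ and $V_i\in SO(d_i)$. Condition on $U_0$ and apply Theorem D.2 to the loss $S\mapsto\mathcal L(U_0(S\oplus0)U_0^\top)$. We obtain a power of two $t_s\lesssim s$, independent of $U_0$, with the following property. Outside events of total probability $2e^{-2\Lambda}$, if $\mathrm{OPT}\le s$ then $H(t_s)$ is $(\epsilon+\eta/2)$-feasible. In that case the algorithm stops by round $t_s$.

By the Chernoff bound, $|H(t')|\le C\Lambda^2t'$ with probability at least $1-e^{-2\Lambda}$. There are at most $d$ values of $s$ and at most $d$ rounds, so the total failure probability is at most $3de^{-2\Lambda}\le\delta$. Finally, take the least $s\ge\mathrm{OPT}$. ∎

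A single projection can be pruned in the same way. For example, when $W_K$ is fixed, the attention loss is an admissible function of $W_Q$.

**Theorem 4.2 (Projection matrices).** Let $8\le d'\le d$, and let $\mathcal L$ be a loss on $\mathbb R^{d\times d'}$ satisfying the first two conditions of Theorem 4.1. Let $U\in O(d)$ and $U'\in O(d')$ be independent Haar matrices. Then the conclusion of Theorem 4.1 holds for $S\mapsto\mathcal L(USU'^\top)$, with the mask that keeps each $(a,b)$ independently with probability $\min\{1,t/(ab)\}$.

*Proof.* View $S$ as the upper right block of a square matrix indexed by $[d]\sqcup[d']$, and let the loss ignore the other blocks. The rotation is then conjugation by $\mathrm{diag}(U,U')$. Number each index within its own side.

Use Remark A.4 in place of Lemma A.3, form the levels on each side, and apply Theorem D.2 as above. The mask on the other three blocks is sampled only for the analysis. Deleting those blocks from the solution preserves its loss and does not increase its norm. ∎

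**Corollary 4.3 (Trained models).** Suppose the following conditions hold.

- A transformer uses RMSNorm without learned gains, and has attention logits $x^\top W_QW_K^\top y$.
- Each parameter matrix is initialized independently with i.i.d. centered Gaussian entries, and biases start at zero.
- Each parameter is trained by SGD or Muon, possibly with momentum and weight decay.

Fix any training data, any calibration text and any head. Let $\epsilon,\eta,L,R$ be rotation-invariant functions of the instance that meet the hypotheses above. Then Theorem 4.1 holds for $W$, and Theorem 4.2 holds for each of $W_Q$ and $W_K$, in the model's own basis. The probability is over the initialization and the masks.

*Proof.* For $U\in O(d)$, multiply each parameter that writes to the residual stream on the right by $U$, and each matrix that reads from it on the left by $U^\top$. This orthogonal map of parameter space preserves the network function and the law of the initialization. It therefore commutes with gradients, momentum and weight decay. It also commutes with Muon's orthogonalization, which acts only on singular values.

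By induction over training steps, the law of the trained parameters is invariant. So $((X_l)_l,W)$ has the same law as $((X_lU)_l,U^\top WU)$ for an independent Haar matrix $U$. Apply Theorem 4.1 conditionally on $((X_l)_l,W)$. For the projections, also use the symmetry $(W_Q,W_K)\mapsto(W_QU',W_KU')$. ∎

**Remark 4.4 (Scope).** The exponent $C$ is large and not optimized, so the theorem says nothing about constant pruning ratios such as 50%. The approximation ratio concerns the calibration loss of one matrix. We do not prove it for the non-convex Frobenius attention error. Adam and learned gains break the symmetry in Corollary 4.3 (see [ELO23]). Such a model can be rotated explicitly as in [ACN+24], but the benchmark is then the optimum in the new basis.

## 5 Technique Overview

As the basis varies, all feasible sparse matrices lie in one convex sublevel set. We show that they look like isotropic noise in all but about $s$ directions, even though they are chosen adaptively. The sublevel set must therefore be wide in those directions, and a random mask can reach it.

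### 5.1 Previous Tools

**Theorem 5.1 (Special case of Theorem 5.1 in [KR11]).** Let $\mathcal A$ be a Borel subset of the unit sphere of $\mathbb R^{h+1}$ with normalized measure $\sigma>0$. A uniformly random hyperplane through the origin misses $\mathcal A$ with probability at most $C\exp(-ch/\log(2/\sigma))$.

**Theorem 5.2 (Matrix Bernstein, [Tro12]).** Let $M_l$ be independent centered $D_1\times D_2$ matrices with $\|M_l\|\le B$. Suppose $\|\sum\mathbb EM_lM_l^\top\|$ and $\|\sum\mathbb EM_l^\top M_l\|$ are at most $\sigma^2$. Then
$$\Pr\Big[\big\|\sum M_l\big\|\ge u\Big]\le(D_1+D_2)\exp\Big(-\frac{u^2}{2\sigma^2+2Bu/3}\Big).$$

**Fact 5.3 (Gaussian estimates, see [Led01, Ver18]).** Let $g$ be a standard Gaussian vector.

- A $1$-Lipschitz function of $g$ exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
- The distance from $g$ to a set of Gaussian measure at least $1/2$ exceeds $u$ with probability at most $e^{-u^2/2}$.
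- A standard Gaussian $D\times D$ matrix has expected spectral norm at most $2\sqrt D$.
- For independent centered Gaussian vectors $g_1,g_2$ with covariances at most $I$, we have $|g_1^\top Qg_2|\le C(\sqrt u\|Q\|_F+u\|Q\|)$ with probability at least $1-2e^{-u}$.

### 5.2 Relocating Dense Rows

An optimal mask may have dense rows, and it chooses their positions after seeing $U$. By Theorem 5.1, the role of one chosen basis vector can be played by some vector in the span of $O(\Lambda^2)$ prescribed ones. This lets us move the dense rows to the front.

**Lemma 5.4 (Informal version of Lemma A.3).** With high probability, if a mask of size $s$ is feasible, then so is some $O(\Lambda^6s)$-graded mask.

### 5.3 Sparse Matrices Look Like Noise

**Lemma 5.5 (Informal version of Lemmas B.4 and B.5).** Rotate and rescale each level. Uniformly over normalized $t$-layered matrices, the energy in a fixed $K$-dimensional subspace is within about $\sqrt{Kt}$ of its mean. After a correction of norm about $\sqrt t$, each of a fixed list of coordinates is polylogarithmic.

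There are too many supports for a direct union bound. We first replace Haar matrices by independent Gaussian ones, adapting the Maurey–Pisier argument [Pis86]. We then chain in the spectral norm, following the approach to chaos processes in [KMR14]. The covering numbers come from the entrywise sampling idea of [DZ11].

### 5.4 From Noise to the Harmonic Mask

**Lemma 5.6 (Informal version of Lemma C.4).** Suppose $t$-layered solutions exist with non-negligible probability. Then the rescaled sublevel set contains a region defined by about $t$ linear equations and $m$ slabs of inverse polylogarithmic width. Its center has norm about $\sqrt t$.

The proof combines the classical choice of a maximum-volume basis with Jensen's inequality under a tilted measure. It uses no Taylor expansion of Softmax, which is why no condition number appears. We then reach this region from the harmonic mask by Gross's golfing scheme [Gro11] (Lemma D.1).

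## 6 Comparison with Other Approaches

All examples use two-token sequences $(x+y,x)$. The second query then has logit gap $x^\top Sy$. When the original gap is $1$, write $\varphi(g)$ for the KL divergence at gap $g$. The function $\varphi$ is convex and vanishes at $1$. It satisfies $\varphi(1/2)>0.026$ and $\varphi(g)\ge c_0\min\{1,(g-1)^2\}$ for a constant $c_0\in(0,1)$.

**Proposition 6.1 (The refit and the non-linear loss are needed).** There are instances with $k=d$, $n=2$ and $R=d^{3/2}$ for which the following hold with probability $1-o(1)$ over $U$.

- Zero loss is attainable with $d$ weights.
- Any binary mask applied to $U^\top WU$ needs $cd^2/\log d$ entries to reach loss $0.01$. The same holds after refitting to the linear loss.

*Proof.* Take the sequences $(e_{a+1},e_a)$, with indices modulo $d$, and $W=\sum_ae_ae_{a+1}^\top$. Zero loss is a system of $d$ linear equations. A basic solution of minimum entrywise $\ell_1$ norm has at most $d$ nonzeros. Its Frobenius norm is at most the entrywise $\ell_1$ norm of $U^\top WU$, which is at most $d^{3/2}$.

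Since $\mathrm{tr}\,W=0$ and $\|W\|=1$, concentration on the sphere bounds all entries of $U^\top WU$ by $C\sqrt{\log d/d}$. A masked matrix $S$ with $s$ entries thus has $\|S\|_F^2\le Cs\log d/d$. Its average gap is
$$\langle W-I,USU^\top\rangle/d\le C\sqrt{s\log d}/d,$$
which is at most $1/2$ for $s\le cd^2/\log d$. By convexity, the loss is at least $\varphi(1/2)/2>0.01$. Finally, $\sum_lX_l^\top X_l=2I$, so the linear refit leaves the kept values unchanged. ∎

The lower bound applies to the algorithm of [LLS+24]. On the same instances, Algorithm 1 reaches loss $1/d$ with $d\,\mathrm{polylog}\,d$ weights.

**Proposition 6.2 (The random basis is needed).** Unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{\mathrm{polylog}\,n})$, no polynomial-time algorithm achieves the guarantee of Theorem 4.1 for all attention instances with $U=I$.

*Proof.* By Proposition 6 of [FKT15], under this assumption one cannot efficiently distinguish the following cases for $B\in\{0,1\}^{k\times d}$ with $k=\mathrm{poly}(d)$:

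1. Some $s$-sparse $x\in\{0,1\}^d$ has $Bx=\mathbf 1$.
2. Every $x$ with $\|Bx-\mathbf 1\|_2\le1$ has at least $s\,2^{\Omega(\sqrt{\log d})}$ nonzeros.

Compute the minimum-norm solution $w$ of $Bw=\mathbf 1$. If there is none, or if $\|w\|_2>\sqrt d$, we are in case 2. Otherwise take $W=e_1w^\top$ and one sequence $(e_1+B_l,e_1)$ for each row $B_l$. Set $R=1+\sqrt d$, $\epsilon=0$ and $\eta=c_0/(4k)$.

In case 1, $\mathrm{OPT}\le s$. In both cases, the first row $x$ of a matrix with loss at most $\eta$ satisfies $\|Bx-\mathbf 1\|_2\le1$. A polylogarithmic approximation would therefore separate the cases. ∎

**Remark 6.3 (Why the mask is not uniform).** Let $d$ be even and $W=e_de_d^\top$. Use the sequences with $(x,y)=(e_a,e_b)$ for $a\le d/2$ and all $b$, together with $x=y=e_d$. Zero loss means that the first $d/2$ rows of $US$ vanish and $(USU^\top)_{dd}=1$. Almost surely, one column with $d/2+1$ entries suffices for large $R$, and every nonzero column needs that many. A uniform mask of density $1/4$ has no such column with high probability.

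## 7 Conclusion

In a random basis, attention weights pruning has a polynomial-time polylogarithmic approximation for all weights and all calibration data. A single data-independent distribution of masks achieves it, provided the kept weights are refitted to the attention loss. The best exponent remains open, as does joint pruning of $W_Q$ and $W_K$, where the refit is not convex.

## References

- [ACN+24] S. Ashkboos, M. Croci, M. do Nascimento, T. Hoefler, J. Hensman. SliceGPT: Compress large language models by deleting rows and columns. ICLR 2024.
- [ALMT14] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: Phase transitions in convex programs with random data. Inf. Inference, 2014.
- [DSBN15] G. Dasarathy, P. Shah, B. Bhaskar, R. Nowak. Sketching sparse matrices, covariances, and graphs via tensor products. IEEE Trans. Inf. Theory, 2015.
- [DZ11] P. Drineas, A. Zouzias. A note on element-wise matrix sparsification via a matrix-valued Bernstein inequality. arXiv:1006.0407.
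- [ELO23] N. Elhage, R. Lasenby, C. Olah. Privileged bases in the transformer residual stream. Transformer Circuits Thread, 2023.
- [FA23] E. Frantar, D. Alistarh. SparseGPT: Massive language models can be accurately pruned in one-shot. ICML 2023.
- [FKT15] D. Foster, H. Karloff, J. Thaler. Variable selection is hard. COLT 2015; arXiv:1412.4832.
- [Gro11] D. Gross. Recovering low-rank matrices from few coefficients in any basis. IEEE Trans. Inf. Theory, 2011.
- [IR26] I. Ilin, P. Richtárik. QK-Wanda: Coupling queries and keys for unstructured pruning. arXiv:2610.01554.
- [KMR14] F. Krahmer, S. Mendelson, H. Rauhut. Suprema of chaos processes and the restricted isometry property. Comm. Pure Appl. Math., 2014.
- [KR11] B. Klartag, O. Regev. Quantum one-way communication is exponentially stronger than classical communication. STOC 2011; arXiv:1009.3640.
- [LCC+22] S. Liu et al. The unreasonable effectiveness of random pruning. ICLR 2022.
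- [Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- [LFBG22] B. Larsen, S. Fort, N. Becker, S. Ganguli. How many degrees of freedom do we need to train deep networks. ICLR 2022.
- [LLS+24] Y. Liang, J. Long, Z. Shi, Z. Song, Y. Zhou. Beyond linear approximations: A novel pruning approach for attention matrix. arXiv:2410.11261.
- [Nat95] B. Natarajan. Sparse approximate solutions to linear systems. SIAM J. Comput., 1995.
- [Ng04] A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML 2004.
- [Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
- [RZAP25] C. Roux, M. Zimmer, A. d'Aspremont, S. Pokutta. Don't be greedy, just relax! Pruning LLMs via Frank-Wolfe. arXiv:2510.13713.
- [SLBK24] M. Sun, Z. Liu, A. Bair, J. Z. Kolter. A simple and effective pruning approach for large language models. ICLR 2024.
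- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [ZY26] B. Zhang, B. Yang. CORP: Closed-form one-shot representation-preserving structured pruning. arXiv:2602.05243.
- [ZZSL24] Q. Zhang, R. Zhang, J. Sun, Y. Liu. How sparse can we prune a deep network: A fundamental limit perspective. NeurIPS 2024.

# Appendix

**Roadmap.** Appendix A reduces arbitrary masks to graded masks. Appendix B proves uniform estimates for layered matrices. Appendix C finds a wide region inside the sublevel set. Appendix D shows that a random mask reaches this region.

## A Relocation

Here "feasible" means $\epsilon$-feasible. Let $u_1,\dots,u_d$ be the columns of $U$, and let $\mathcal C=\{Z:\|Z\|_F\le R,\ \mathcal L(Z)\le\epsilon\}$. A mask $\Omega$ is feasible exactly when $\mathrm{span}\{u_au_b^\top:(a,b)\in\Omega\}$ meets the compact set $\mathcal C$. Set $h=\lceil C\Lambda^2\rceil$ with $C$ large.

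### A.1 One Move

**Definition A.1 (Move).** Let $|J|=h$ and $a\notin J$. Set $\phi(a)=J$, set $\phi(b)=J\cup\{a\}$ for $b\in J$, and set $\phi(b)=\{b\}$ otherwise. The *move* $(a,J)$ replaces $\Omega$ by
$$\phi\Omega:=\bigcup_{(b,b')\in\Omega}\phi(b)\times\phi(b').$$

**Lemma A.2.** Fix a move and a family $\mathcal F$ of masks. The probability that some $\Omega\in\mathcal F$ is feasible, but no $\phi\Omega$ with $\Omega\in\mathcal F$ is feasible, is at most $e^{-6\Lambda}$.

*Proof.* Condition on the columns outside $J\cup\{a\}$, and let $E$ be their orthogonal complement. Then $u_a$ is uniform on the unit sphere of $E$, and the columns in $J$ span $E\cap u_a^\perp$.

For a unit vector $x\in E$, set $E_a=\mathbb Rx$, set $E_b=E$ for $b\in J$, and set $E_b=\mathbb Ru_b$ otherwise. Let $\mathcal A$ be the set of $x$ for which $\sum_{(b,b')\in\Omega}E_b\otimes E_{b'}$ meets $\mathcal C$ for some $\Omega\in\mathcal F$. This set is determined by the conditioning. It is a countable union of compact sets, hence Borel.

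If some $\Omega\in\mathcal F$ is feasible, then $u_a\in\mathcal A$. If $\mathcal A$ meets $u_a^\perp$, then some $\phi\Omega$ is feasible. So the bad event requires both $u_a\in\mathcal A$ and $\mathcal A\cap u_a^\perp=\emptyset$.

If $\mathcal A$ has measure at most $e^{-6\Lambda}$, the first requirement has probability at most $e^{-6\Lambda}$. Otherwise, by Theorem 5.1, the second has probability at most $Ce^{-ch/\Lambda}\le e^{-6\Lambda}$. ∎

### A.2 Moving All Dense Rows

**Lemma A.3 (Formal version of Lemma 5.4).** Let $t=102(h+1)h^2s$. The probability that some mask of size at most $s$ is feasible, but no $t$-graded mask is feasible, is at most $e^{-2\Lambda}$.

*Proof.* Symmetrize the mask, so that its row sizes $\deg(a)$ sum to at most $2s$. If $d<h^2$, it is already $t$-graded. So assume $d\ge h^2$.

**Step 1: spreading.** Call $a$ *heavy* if $\deg(a)>100hs/d$. At most $d/(50h)$ indices are heavy. Call the consecutive intervals of length $h$ in $[d]$ *slots*. A mask is *spread* if, for every integer $h\le j\le d/h$, the first $j$ slots contain fewer than $j/2$ heavy indices.

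Under a uniformly random permutation of the indices, the condition for $j$ fails with probability at most
$$\binom{jh}{\lceil j/2\rceil}(50h)^{-\lceil j/2\rceil}\le3^{-j}.$$
Permuting the columns of $U$ preserves its law and permutes its feasible masks. So, outside an event of probability $2\cdot3^{-h}$, a feasible symmetric mask of size at most $2s$ can be taken to be spread.

**Step 2: the plan.** Consider a spread mask. Its $i$-th heaviest index $a_i$ has degree at most $2s/i$. Assign to each heavy $a_i$ the $i$-th slot $J_i$ that contains no heavy index. This slot is among the first $\max\{2i,h\}$ slots, so $J_i\subseteq[ih^2]$. The moves $(a_i,J_i)$ involve disjoint sets of indices, so they commute. We call them the *plan* of the mask.

Let $\phi$ be their combined substitution. Afterwards, row $b'$ has size at most
$$(h+1)\sum_{b:\,b'\in\phi(b)}\deg(b).$$
The sum contains at most $h$ indices that are not heavy, and they contribute at most $100h^2s/d\le100h^2s/b'$. It contains at most one heavy index $a_i$. In that case $b'\le ih^2$, so $\deg(a_i)\le2h^2s/b'$. Hence the final mask is $t$-graded.

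**Step 3: executing all plans.** List the at most $d^2$ pairs (index, slot) in a fixed order. Start with all spread symmetric masks of size at most $2s$. At each pair, apply that move to the current version of every mask whose plan contains it. This process does not depend on $U$.

By Lemma A.2, the probability that the family contains a feasible mask before a given step, but not after it, is at most $e^{-6\Lambda}$. The total failure probability is at most $2\cdot3^{-h}+d^2e^{-6\Lambda}\le e^{-2\Lambda}/2$. ∎

**Remark A.4.** Lemma A.3 also holds for two independently rotated sides, with indices numbered within their sides. Use separate slots, heaviness thresholds and permutations on the two sides, and make no moves on a side of size below $h^2$. Lemma A.2 is unchanged, since each move stays within one side. The row bounds in Step 2 are unchanged, and a row on a small side ends with size at most $2(h+1)s$. The failure probability at most doubles.

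## B Uniform Estimates for Layered Matrices

### B.1 Definitions

**Definition B.1.** For the rest of the appendix, we use the following setting.

- The set $[D]$, where $\log D\le\Lambda$, is partitioned into $\ell=O(\Lambda)$ levels $I_i$ of sizes $d_i\ge8$. We write $S_{ij}$ for the $I_i\times I_j$ block of $S$, and $\Pi_i$ for the coordinate projection onto $I_i$.
- The matrix $V=\mathrm{diag}(V_i)$ has independent Haar blocks $V_i\in SO(d_i)$. We set $N=\sum_i\sqrt{d_i}\,\Pi_i$ and $\widehat V=NV$. The columns of $V$ and $\widehat V$ are $v_a$ and $\widehat v_a$.
- The matrices $G_1,G_2,\dots$ are independent and block diagonal, with standard Gaussian blocks.
- The space $\mathcal H$ consists of the $D\times D$ matrices with traceless diagonal blocks.
- For a parameter $\max_id_i\le t\le D^3$, the set $\mathcal S$ consists of all $S\in\mathcal H$ with $\|S_{ij}\|_F\le1$ for all $i,j$, and with at most $t/d_i$ nonzeros in each row and column indexed by $I_i$.

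Flipping the signs of two columns in one level preserves the law of $V$. Hence all moments of $V$ of degree $1$ and $3$ vanish. By symmetry, for $a\in I_i$ and $S\in\mathcal H$,
$$\mathbb E\,\widehat v_a\widehat v_b^\top=\mathbf 1_{a=b}\Pi_i,\qquad \mathbb E\,\widehat VS\widehat V^\top=0.\tag{1}$$

### B.2 Decoupling

**Lemma B.2.** Let $f$ be a $q$-linear map, $q\le4$, from block-diagonal matrices to a finite-dimensional seminormed space. For $J\subseteq[q]$, let $f_J$ be its value with $G_j$ in each argument $j\in J$ and $\widehat V$ in the others. Then, for all $p\ge1$,
$$\|f_\emptyset-\mathbb Ef_\emptyset\|_{L_p}\le C\sum_{J\ne\emptyset}\|\mathbb E_Vf_J\|_{L_p}.$$

*Proof.* Let $A$ be the principal logarithm of an independent copy of $V$. It is block diagonal and skew-symmetric, with $\|A\|\le\pi$. The matrix $e^AV$ is an independent copy of $V$. For each fixed $\tau$, the pair $(A,e^{\tau A}V)$ has the law of $(A,V)$. Jensen's inequality and differentiation along $\tau\in[0,1]$ give
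$$\|f_\emptyset-\mathbb Ef_\emptyset\|_{L_p}\le\sum_{j=1}^q\|f(\widehat V,\dots,NAV,\dots,\widehat V)\|_{L_p},$$
with $NAV$ in argument $j$.

We compare $NA$ with $\Gamma=G_1-G_1^\top$, one block at a time. Let $\mathrm{Sk}(\theta)$ be the canonical skew-symmetric matrix whose $2\times2$ blocks have parameters $\theta_l$. By conjugation invariance, $A_{ii}$ has the law of $O\,\mathrm{Sk}(\theta)O^\top$, where $O$ is Haar on $O(d_i)$ and independent of $\theta$, and $|\theta_l|\le\pi$.

Similarly, $\Gamma_{ii}$ has the law of $O\,\mathrm{Sk}(\gamma)O^\top$, where $\gamma$ is nonnegative, exchangeable and independent of $(O,\theta)$. Since $2\sum_l\gamma_l\ge\|\Gamma_{ii}\|_F^2/\|\Gamma_{ii}\|$, we have $\mathbb E\gamma_1\ge c\sqrt{d_i}$.

Choose signs $\varepsilon_l$, independently of $(O,\gamma)$, with
$$\mathbb E[\varepsilon_l\mid\theta]=\frac{c\sqrt{d_i}\,\theta_l}{\pi\,\mathbb E\gamma_1}.$$
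Sign changes are conjugations, so $O\,\mathrm{Sk}(\varepsilon\circ\gamma)O^\top$ still has the law of $\Gamma_{ii}$. Its mean given $(O,\theta)$ is $(c/\pi)\sqrt{d_i}\,A_{ii}$. By Jensen's inequality, we may replace $NAV$ by $(\pi/c)\Gamma V$.

Each of $G_1V$ and $G_1^\top V$ has the law of $G_1$ and is independent of $V$. By the triangle inequality,
$$\|f_\emptyset-\mathbb Ef_\emptyset\|_{L_p}\le C\sum_j\|f_{\{j\}}\|_{L_p}.$$
Applying this conditionally on the Gaussian arguments gives
$$\|f_J\|_{L_p}\le\|\mathbb E_Vf_J\|_{L_p}+C\sum_{j\notin J}\|f_{J\cup\{j\}}\|_{L_p}.$$
Iterating proves the lemma. ∎

### B.3 Chaining

**Lemma B.3.** There are $O(\Lambda^3)$ finite sets $\mathcal N_\tau$ and numbers $u_\tau\ge\max\{1,\log|\mathcal N_\tau|\}$ with the following properties.

- Each $\mathcal N_\tau$ lies in one block $(i,j)$. Each $T\in\mathcal N_\tau$ is a difference of two members of $\mathcal S$, and satisfies
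$$u_\tau\min\{d_i,d_j\}\|T\|^2\le C\Lambda^2t.\tag{2}$$
- Each $S\in\mathcal S$ is a sum of one element from every $\mathcal N_\tau$ and a remainder of Frobenius norm at most $1/D$.

*Proof.* Fix a block and set $r=t/\min\{d_i,d_j\}$. Let $\mathcal S'$ consist of the members of $\mathcal S$ supported on this block. We claim that, for $cD^{-3}\le\rho\le1$, the set $\mathcal S'$ has a $\rho$-cover in spectral norm of log-size at most $Cr\Lambda^2/\rho^2$.

Given $S\in\mathcal S'$, round its entries toward zero to multiples of $\rho/(2r)$. Rows and columns have at most $r$ nonzeros, so the spectral error is at most $\rho/2$. Set $\theta^2=c\rho^2/(r\Lambda)$. Keep each nonzero rounded entry $z$ independently with probability $\min\{1,z^2/\theta^2\}$, and divide it by that probability.

Each entry's sampling error has variance at most $\theta^2$ and size at most $2r\theta^2/\rho=2c\rho/\Lambda$. By Theorem 5.2, the spectral error is at most $\rho/2$ with probability at least $2/3$. By Markov's inequality, at most $3/\theta^2$ entries are kept with probability at least $2/3$. Each kept entry is described by its position and rounded value, in $O(\Lambda)$ bits. This proves the claim. Doubling the radius lets us take the cover inside $\mathcal S'$.

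Take such covers at radii $2^{-l}$ for $0\le l\le\lceil3\log_2D\rceil$, using $\{0\}$ for $l=0$. For $\tau=(i,j,l)$ with $l\ge1$, let $\mathcal N_\tau$ consist of the differences between points of covers $l$ and $l-1$ that have spectral norm at most $3\cdot2^{-l}$. Set $u_\tau=Cr\Lambda^24^l$. Then Eq. (2) holds. Telescoping in every block leaves a remainder of squared Frobenius norm at most $\ell^2D\cdot D^{-6}\le D^{-2}$. ∎

### B.4 Bounded Coordinates

Let $Y=(Y_1,\dots,Y_K)$ be a list of $K\le D^2$ matrices with Frobenius norm at most $1$. Define the seminorm
$$\|Z\|_Y:=\inf_{Z'}\Big\{\max_l|\langle Y_l,Z'\rangle|+\|Z-Z'\|_F/\sqrt t\Big\}.$$
We have $\|Z\|_Y\le\|Z\|_F/\sqrt t$. If $Y$ is an orthonormal basis for the range of an orthogonal projection $P$, then
$$\|PZ\|_F\le\sqrt{\max\{K,t\}}\,\|Z\|_Y.\tag{3}$$

**Lemma B.4.** For every fixed list $Y$,
$$\sup_{S\in\mathcal S}\|G_1SG_2^\top\|_Y\lesssim1,\qquad\sup_{S\in\mathcal S}\|\widehat VS\widehat V^\top\|_Y\lesssim1.$$

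*Proof.* The second bound follows from the first, Lemma B.2 and Eq. (1). The remainder in Lemma B.3 contributes at most $\|G_1\|\|G_2\|/D\lesssim1$. So it suffices to bound the supremum over one set $\mathcal N_\tau$.

By transposition, assume its block has $d_i\le d_j$. Let $G$ and $G'$ be the relevant blocks of $G_1$ and $G_2$, and restrict each $Y_l$ to the block. Every $T\in\mathcal N_\tau$ has $\|T\|_F\le2$, and its columns are $r$-sparse with $r=2t/d_j$. Fix $v\ge\Lambda$.

**Step 1: the smaller side.** The symmetric convex set
$$\mathcal K=\{z\in\mathbb R^{d_i}:\max_l\|Y_l^\top z\|_2\le C\sqrt\Lambda\}$$
has Gaussian measure at least $1/2$. Let $\mathcal K'$ be its Euclidean $C\sqrt{rv}$-neighborhood. Take a $1/2$-net of the unit sphere on every support of size at most $r$. There are $e^{O(r\Lambda)}$ points in total.

By Fact 5.3, with probability at least $1-e^{-2v}$, the matrix $G$ maps all these points into $\mathcal K'$ and satisfies $\|G\|\le C\sqrt{d_iv}$. By convexity, $Gx\in2\|x\|_2\mathcal K'$ for every $r$-sparse $x$. Applying this to the columns of $T$, we can write $GT=M_T+M_T'$ with
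$$\max_l\|Y_l^\top M_T\|_F\le C\sqrt\Lambda,\qquad\|M_T'\|_F\le C\sqrt{rv}.$$

**Step 2: the larger side.** Fix such a $G$. We have
$$\mathbb E_{G'}\|GTG'^\top\|_Y\le\mathbb E\max_l|\langle Y_l^\top M_T,G'\rangle|+\sqrt{d_j/t}\,\|M_T'\|_F\le Cv,$$
where the first step takes $Z'=M_TG'^\top$, and the second step uses Step 1 and $K\le D^2$.

By Eq. (2), the function $G'\mapsto\|GTG'^\top\|_Y$ has Lipschitz constant at most $\|G\|\|T\|/\sqrt t\le Cv^{3/2}/\sqrt{u_\tau}$. Fact 5.3 and a union bound over $\mathcal N_\tau$ bound the supremum by $Cv^2$, with probability at least $1-e^{-2v}$. ∎

### B.5 Energy in a Fixed Subspace

**Lemma B.5.** Let $P$ be a fixed orthogonal projection on $\mathbb R^{D\times D}$ of rank $K\ge t$. Then
$$\sup_{S\in\mathcal S}\Big|\,\|P(\widehat VS\widehat V^\top)\|_F^2-\mathbb E\|P(\widehat VS\widehat V^\top)\|_F^2\Big|\lesssim\sqrt{Kt}.$$

*Proof.* Apply Lemma B.2 to
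$$f(M_1,M_2,M_3,M_4)=\langle P(M_1SM_2^\top),M_3SM_4^\top\rangle,$$
viewed as a polynomial in $S$ with the supremum seminorm over $\mathcal S$. The terms with $|J|$ odd vanish.

**Part 1: $|J|=4$.** By Lemma B.4 and Eq. (3),
$$\sup_{S\in\mathcal S}\|P(G_1SG_2^\top)\|_F\lesssim\sqrt K.\tag{4}$$
Expand both copies of $S$ by Lemma B.3. By Eq. (4), the remainders contribute $\lesssim\sqrt K$. It remains to bound $\langle P(G_1TG_2^\top),G_3T'G_4^\top\rangle$ over $T\in\mathcal N_\tau$ and $T'\in\mathcal N_{\tau'}$. By symmetry, assume $u_\tau\le u_{\tau'}$.

Condition on $G_1$, $G_2$ and the smaller of the two Gaussian blocks that multiply $T'$. The expression is then a centered Gaussian variable. By Eqs. (2) and (4), its standard deviation is $\lesssim\sqrt{Kt/u_{\tau'}}$, uniformly in $T$ and $T'$. There are at most $e^{2u_{\tau'}}$ pairs, so the maximum is $\lesssim\sqrt{Kt}$.

**Part 2: $|J|=2$.** If both copies of $\widehat V$ multiply the same $S$, the term vanishes by Eq. (1). Otherwise, Eq. (1) shows that it has the form
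$$\sum_i\sum_{b\in I_i}(Gx_b)^\top Q_i(G'y_b),\qquad Q_i=\sum_{a\in I_i}\iota_a^*P\iota_a'.$$
Here $G,G'$ are the two Gaussian arguments, and each of $x_b,y_b$ is row $b$ or column $b$ of $S$. Each of $\iota_a,\iota_a'$ is one of the isometries $x\mapsto xe_a^\top$ and $x\mapsto e_ax^\top$. These choices depend only on $J$.

Clearly $\|Q_i\|\le d_i$. The maps $\iota_a$ have mutually orthogonal ranges, and so do the maps $\iota_a'$. Hence the nuclear norm of $Q_i$ is at most $\sum_a\|P\iota_a\|_F\|P\iota_a'\|_F\le K$. It follows that $\|Q_i\|_F^2\le d_iK$.

The vectors $x_b,y_b$ are $r$-sparse with $r=t/d_i$. Use Fact 5.3 and a union bound over $1/4$-nets of all pairs of supports. Over $r$-sparse unit vectors $x,y$, we get
$$\sup_{x,y}|(Gx)^\top Q_i(G'y)|\lesssim\sqrt{rd_iK}+rd_i\le2\sqrt{Kt}.$$
Finally, $\sum_b\|x_b\|_2\|y_b\|_2\le\|S\|_F^2\le\ell^2$. ∎

## C A Wide Region in the Sublevel Set

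### C.1 Whitening

**Definition C.1.** A matrix $S\in\mathcal H$ is *white* if $S_{ij}$ and $(S_{ji})^\top$ are orthonormal in the trace inner product for all $i,j$, including $i=j$. For a coefficient vector $\alpha=(\alpha_{ij},\alpha'_{ij},\alpha_i)$, define the affine map
$$\Phi_\alpha(S)_{ij}:=\alpha_{ij}S_{ij}+\alpha_{ij}'(S_{ji})^\top+\mathbf 1_{i=j}\,\alpha_iI/\sqrt{d_i}.$$

Conjugation by $V$ preserves whiteness and commutes with $\Phi_\alpha$. If $S$ is supported on a symmetric mask containing the diagonal, then so is $\Phi_\alpha(S)$. For white $S$, we have $\|\Phi_\alpha(S)\|_F=\|\alpha\|_2$.

**Lemma C.2.** We have the following.

- **Part 1.** Let $\Omega$ be a symmetric mask containing the diagonal and the upper left $2\times2$ corner of every block. Every matrix supported on $\Omega$ equals $\Phi_\alpha(S)$ for some $\alpha$ and some white $S$ supported on $\Omega$.
- **Part 2.** If $S$ is white and $P$ projects onto a $K$-dimensional subspace of $\mathcal H$, then $\mathbb E\|P(\widehat VS\widehat V^\top)\|_F^2\ge8K/9$.

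*Proof of Part 1.* Let $M$ be the given matrix. For $i<j$, choose an orthonormal pair $S_{ij},(S_{ji})^\top$, supported on that block of $\Omega$, whose span contains $M_{ij}$ and $(M_{ji})^\top$.

For $i=j$, write $M_{ii}$ as a combination of $I$, a unit traceless symmetric matrix $B$, and a unit skew-symmetric matrix $B'$, all supported on $\Omega$. Take $S_{ii}=(B+B')/\sqrt2$. The corners make these choices possible in degenerate cases.

*Proof of Part 2.* Under $\prod_iSO(d_i)$, the space $\mathcal H$ splits into irreducible representations. They are the off-diagonal blocks, and the traceless symmetric and skew-symmetric parts of the diagonal blocks. They are pairwise inequivalent, except for blocks $(i,j)$ and $(j,i)$.

By Schur's lemma, the covariance of $\widehat VS\widehat V^\top$ is scalar on each component and vanishes between inequivalent components. By Eq. (1), the covariance between blocks $(i,j)$ and $(j,i)$ is proportional to $\langle S_{ij},(S_{ji})^\top\rangle=0$. Taking traces, the scalar is $1$ on off-diagonal blocks, and at least $d_i/(d_i+1)\ge8/9$ on the other components. ∎

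### C.2 A Tilted Jensen Inequality

**Lemma C.3.** Let $w$ be a bounded random variable with $\sigma=\mathbb E|w-\mathbb Ew|$, and let $\psi:\mathbb R\to\mathbb R$ be convex. There is $\lambda\in\mathbb R$ such that
$$\psi(\mathbb Ew+\theta)\le\mathbb E\psi(w)+\lambda\theta\qquad\text{whenever }|\theta|\le\sigma/2.$$

*Proof.* Assume $\sigma>0$, and set $\zeta=\mathrm{sgn}(w-\mathbb Ew)-\mathbb E\,\mathrm{sgn}(w-\mathbb Ew)$. Then $|\zeta|\le2$, $\mathbb E\zeta=0$ and $\mathbb E\zeta w=\sigma$. So $1+\theta\zeta/\sigma$ is a probability density under which $w$ has mean $\mathbb Ew+\theta$. Jensen's inequality gives the claim with $\lambda=\mathbb E[\zeta\psi(w)]/\sigma$. ∎

### C.3 The Region

**Lemma C.4 (Formal version of Lemma 5.6).** Suppose the following conditions hold.

- The function $F$ is $m$-admissible on $\mathcal H$.
- With probability at least $e^{-O(\Lambda^3)}$, some white $S\in\mathcal S$ has $F(\widehat VS\widehat V^\top)\le\epsilon'$.

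Then there are $1\le\kappa\lesssim1$, a matrix $\bar Z\in\mathcal H$, a subspace $\mathcal Y\subseteq\mathcal H$, and matrices $Y_1,\dots,Y_m$ of Frobenius norm at most $1$, all deterministic, such that:

1. $\|\bar Z\|_F\le\kappa\sqrt t$ and $\dim\mathcal Y\lesssim t$.
2. $N^{-1}\bar ZN^{-1}$ is an average of white matrices.
3. $F(\bar Z+\Delta)\le\epsilon'$ whenever $\Delta\in\mathcal H$, $\Delta\perp\mathcal Y$ and $\max_\nu|\langle Y_\nu,\Delta\rangle|\le1/(160\kappa)$.

*Proof.* On the event in the hypothesis, the valid matrices $S$ form a compact set. Choose the lexicographically smallest one. Let $\Xi$ have the law of $\widehat VS\widehat V^\top$ conditioned on this event, and set $\bar Z=\mathbb E\Xi$. Item 2 is immediate.

By Hölder's inequality, the conditional mean of a nonnegative variable is at most $e$ times its unconditional $L_p$ norm, for some $p=O(\Lambda^3)$. So Lemmas B.4, B.5 and C.2 give a single $1\le\kappa\lesssim1$ such that
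$$\mathbb E\|\Xi\|_Y\le\kappa,\qquad\mathbb E\big(8K/9-\|P\Xi\|_F^2\big)_+\le\kappa\sqrt{Kt}.\tag{5}$$
This holds for every fixed list $Y$, and every fixed projection $P$ onto a subspace of $\mathcal H$ of dimension $K\ge t$. Applying Eqs. (3) and (5) to the direction of $\bar Z$ gives $\|\bar Z\|_F\le\kappa\sqrt t$. From now on, set $K=\lceil10^4\kappa^2t\rceil$.

**Step 1: almost all directions fluctuate.** Let $B_1,\dots,B_m\in\mathcal H$ be arbitrary, and set $\mu_\nu=\mathbb E|\langle B_\nu,\Xi-\bar Z\rangle|$. We claim that fewer than $K$ of these matrices span a subspace $\mathcal Y_0$ with
$$\mathrm{dist}(B_\nu,\mathcal Y_0)\le40\kappa\mu_\nu\qquad\text{for all }\nu.\tag{6}$$
There are finitely many candidate subspaces. So it suffices to prove this with $\mu_\nu+\theta$ in place of $\mu_\nu$, for every $\theta>0$. Set $\widetilde B_\nu=B_\nu/(\mu_\nu+\theta)$. If these matrices span fewer than $K$ dimensions, we are done.

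Otherwise, choose $K$ of them, indexed by $J$, of maximum volume. For $j\in J$, let $\mathcal Y_j$ be the span of the other $K-1$. By maximality, $\mathrm{dist}(\widetilde B_\nu,\mathcal Y_j)\le\mathrm{dist}(\widetilde B_j,\mathcal Y_j)$ for all $\nu$. So we are done unless the right side exceeds $40\kappa$ for every $j\in J$.

Suppose it does. Then the dual basis $(B_j^*)_{j\in J}$ satisfies $\|B_j^*\|_F<1/(40\kappa)$. Let $P$ project onto its span, and let $Y=(40\kappa B_j^*)_{j\in J}$. By Eq. (5) and Markov's inequality, each of the following holds with probability at least $3/4$:
$$\|\Xi\|_Y\le4\kappa,\qquad\|P\Xi\|_F^2\ge0.84K,\qquad\sum_{j\in J}|\langle\widetilde B_j,\Xi-\bar Z\rangle|\le4K.$$
Fix an outcome on which all three hold. Choose $Z'$ with $\|\Xi-Z'\|_F\le5\kappa\sqrt t$ and $|\langle B_j^*,Z'\rangle|\le1/8$ for all $j\in J$.

Set $Q=P(\Xi-\bar Z)$. Since $\kappa\sqrt t\le\sqrt K/100$, we have $\|Q\|_F\ge0.9\sqrt K$ and $\|\Xi-\bar Z-Z'\|_F\le0.06\sqrt K$. Hence
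$$\langle Q,Z'\rangle=\|Q\|_F^2-\langle Q,\Xi-\bar Z-Z'\rangle\ge0.75K.$$
On the other hand, expanding $Q$ in the dual basis gives
$$\langle Q,Z'\rangle=\sum_{j\in J}\langle\widetilde B_j,\Xi-\bar Z\rangle\langle B_j^*,Z'\rangle\le K/2.$$
This contradiction proves Eq. (6).

**Step 2: convexity.** Write $F$ as in Definition 3.1. Set $w_\nu=\langle A_\nu,\Xi\rangle-b_{q(\nu)}(\Xi)$ and $\sigma_\nu=\mathbb E|w_\nu-\mathbb Ew_\nu|$. In each group $q$, choose a term $\nu_q$ that minimizes $\sigma_\nu$. For $\nu$ in group $q$, set $B_\nu=A_\nu-A_{\nu_q}$. Then $\langle B_\nu,\Xi\rangle=w_\nu-w_{\nu_q}$, so $\mu_\nu\le2\sigma_\nu$.

Take $\mathcal Y_0$ from Step 1, and take $\lambda_\nu$ from Lemma C.3 applied to $(w_\nu,\psi_\nu)$. Let $\mathcal Y$ be spanned by $\mathcal Y_0$ and $\sum_\nu\lambda_\nu B_\nu$. Let $Y_\nu$ be the normalized component of $B_\nu$ orthogonal to $\mathcal Y_0$, or zero if that component vanishes.

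For $\Delta$ as in item 3, Eq. (6) gives $|\langle B_\nu,\Delta\rangle|\le\mu_\nu/4\le\sigma_\nu/2$. Therefore
$$F(\bar Z+\Delta)\le\sum_\nu\psi_\nu\big(\mathbb Ew_\nu+\langle B_\nu,\Delta\rangle\big)\le\mathbb EF(\Xi)+\Big\langle\sum_\nu\lambda_\nu B_\nu,\Delta\Big\rangle\le\epsilon',$$
where the first step uses the shifts $b_q=\mathbb Eb_q(\Xi)+\langle A_{\nu_q},\Delta\rangle$, the second step is Lemma C.3, and the last step uses $\Delta\perp\mathcal Y$. ∎

## D Reaching the Region with a Random Mask

Call a random symmetric mask $H\subseteq[D]^2$ *$t'$-rich* if it is independent of $V$, contains the diagonal, and keeps the unordered pairs independently, those in $I_i\times I_j$ with probability at least $\min\{1,t'/(d_id_j)\}$.

### D.1 Golfing

**Lemma D.1.** Assume the conditions of Lemma C.4, and let $H$ be $\Lambda^Ct$-rich with $C$ large. With probability at least $1-e^{-2\Lambda}$ over $(V,H)$, some $S'\in\mathcal H$ supported on $H$ satisfies
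$$F(\widehat VS'\widehat V^\top)\le\epsilon',\qquad\|\Phi_\alpha(S')\|_F\le\|\alpha\|_2\ \text{ for all }\alpha.$$

*Proof.* Take the objects from Lemma C.4, and set $t_1=64\kappa^2t$. Call block $(i,j)$ *small* if $d_id_j\le t_1$. Enlarge $\mathcal Y$ inside $\mathbb R^{D\times D}$ so that it contains $\bar Z$, $\mathcal H^\perp$ and all matrices supported on small blocks. Its dimension $K'$ is still $\lesssim t$. Let $P$ be the projection onto it, and replace each $Y_\nu$ by $Y_\nu-PY_\nu$. Item 3 of Lemma C.4 remains true.

**Step 1: sampling operators.** The matrices $E_{ab}=v_av_b^\top$ form an orthonormal basis. For a fixed $Y$ with $\|Y\|_F\le1$ and $a\ne b$, Lemma B.2, Eq. (1) and Fact 5.3 give $|\langle Y,\widehat v_a\widehat v_b^\top\rangle|\lesssim1$.

Apply this to all $Y_\nu$ and to an orthonormal basis of $\mathcal Y$. There is $1\le\omega\lesssim1$ such that, with probability at least $1-e^{-3\Lambda}$, all distinct $a\in I_i$ and $b\in I_j$ satisfy
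$$\max_\nu\langle Y_\nu,E_{ab}\rangle^2\le\frac{\omega}{d_id_j},\qquad\|PE_{ab}\|_F^2\le\frac{\omega K'}{d_id_j}.\tag{7}$$
Fix such a $V$.

Let $\beta=\lceil C\Lambda\rceil$. Let $t_2\ge\max\{t_1,\omega K'\}$ be $t$ times a sufficiently large constant power of $\Lambda$. Set $\pi_{aa}=1$, and $\pi_{ab}=\min\{1,t_2/(d_id_j)\}$ for $a\ne b$. A $\beta t_2$-rich mask can be coupled to contain $\beta$ independent symmetric masks $H_l$ with these probabilities. Define
$$\mathcal R_l(Z)=\sum_{(a,b)\in H_l}\pi_{ab}^{-1}\langle Z,E_{ab}\rangle E_{ab}.$$
Its mean is the identity, and only pairs with $\pi_{ab}<1$ are random.

By Eq. (7), the independent summands of $P\mathcal R_lP-P$ have norm at most $2\omega K'/t_2$, and their total variance obeys the same bound. So Theorem 5.2 gives, with probability at least $1-e^{-3\Lambda}$,
$$\|P\mathcal R_lP-P\|\le1/2\qquad\text{for all }l\le\beta.\tag{8}$$

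Now fix $Z\in\mathcal Y$. The variable $\langle Y_\nu,\mathcal R_lZ\rangle$ has mean zero, because $Y_\nu\perp\mathcal Y$. By Eq. (7), its variance is at most $2\omega\|Z\|_F^2/t_2$. Its centered summands have size at most $2\omega\sqrt{K'}\|Z\|_F/t_2\le2\sqrt{\omega/t_2}\,\|Z\|_F$. Bernstein's inequality gives
$$|\langle Y_\nu,\mathcal R_lZ\rangle|\le C\Lambda\sqrt{\omega/t_2}\,\|Z\|_F\tag{9}$$
with failure probability at most $e^{-3\Lambda}/(m\beta)$.

**Step 2: construction.** Set $Z_1=\bar Z$, and $Z_{l+1}=Z_l-P\mathcal R_lZ_l$ for $l<\beta$. By Eq. (8), $\|Z_l\|_F\le2^{1-l}\kappa\sqrt t$. Each $Z_l$ is independent of $H_l$, so Eq. (9) applies to it. Let $Z_*=(P\mathcal R_\beta P)^{-1}Z_\beta$, with the inverse taken on $\mathcal Y$, and set
$$Z=\sum_{l<\beta}\mathcal R_lZ_l+\mathcal R_\beta Z_*.$$
Telescoping gives $PZ=\bar Z$. Hence $\Delta=Z-\bar Z$ is orthogonal to $\mathcal Y$, and in particular lies in $\mathcal H$. Moreover,
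$$|\langle Y_\nu,\Delta\rangle|\le\big(2C\Lambda\sqrt{\omega/t_2}+D^22^{2-\beta}\big)\kappa\sqrt t\le\frac1{160\kappa},$$
where the first step uses Eq. (9) and $\|\mathcal R_\beta\|\le D^2$, and the second step uses the choices of $t_2$ and $\beta$. By Lemma C.4, $F(Z)\le\epsilon'$.

Define $S'$ by $Z=\widehat VS'\widehat V^\top$. Its entry at $(a,b)\in I_i\times I_j$ is $\langle Z,E_{ab}\rangle/\sqrt{d_id_j}$. So $S'\in\mathcal H$, and $S'$ is supported on $H$.

**Step 3: the norm.** It suffices to show, for every block, that
$$\|\Phi_\alpha(VS'V^\top)_{ij}\|_F^2\le\alpha_{ij}^2+\alpha_{ij}'^2+\mathbf 1_{i=j}\alpha_i^2.\tag{10}$$
On small blocks, $Z$ agrees with $\bar Z$. So there $VS'V^\top$ agrees with an average of white matrices, and Eq. (10) follows by convexity.

On the other blocks, $\pi_{ab}d_id_j\ge t_1$. For $M\in\mathcal Y$, a term $\mathcal R_lM$ therefore contributes to these blocks of $S'$ a matrix of squared norm at most
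$$\langle M,\mathcal R_lM\rangle/t_1\le1.5\|M\|_F^2/t_1,$$
by Eq. (8). The norms of $Z_1,\dots,Z_{\beta-1},Z_*$ sum to at most $3\kappa\sqrt t$. So these blocks of $S'$ have total norm at most $4\kappa\sqrt{t/t_1}=1/2$. Eq. (10) follows from the Cauchy–Schwarz inequality and $\mathrm{tr}\,S'_{ii}=0$.

The total failure probability is at most $3e^{-3\Lambda}\le e^{-2\Lambda}$. ∎

### D.2 Final Bound

**Theorem D.2.** Suppose the following conditions hold.

- The levels and $V$ are as in Definition B.1, and $t_0\ge\max_id_i$.
- The loss $\mathcal L$ is $m$-admissible on $\mathbb R^{D\times D}$ and $L$-Lipschitz on the ball of radius $R$.
- The mask $H$ is $\Lambda^Ct_0$-rich with $C$ large.

Define feasibility using the rotation $V$. Then the probability that some $t_0$-layered mask is $\epsilon$-feasible, but $H$ is not $(\epsilon+\eta/2)$-feasible, is at most $e^{-2\Lambda}$.

*Proof.* We may assume $t_0\le D^2$, since otherwise $H$ contains every position. Set $t=4\ell t_0\le D^3$ and $\epsilon'=\epsilon+\eta/2$.

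Adding the diagonal and the $2\times2$ corners to a $t_0$-layered mask gives a $t$-layered mask. By Part 1 of Lemma C.2, a feasible matrix on it equals $\Phi_\alpha(S)$, where $S\in\mathcal S$ is white and $\|\alpha\|_2\le R$.

Round each coordinate of $\alpha$ toward zero to a multiple of $\eta/(4\ell L)$. The matrix stays in the ball and moves by at most $\eta/(2L)$, so its loss is at most $\epsilon'$. The rounded vectors lie in a fixed set $\mathcal G$ of size $e^{O(\Lambda^3)}$, all of whose members have norm at most $R$.

For $\alpha\in\mathcal G$, the function
$$F_\alpha(Z):=\mathcal L\big(\Phi_\alpha(N^{-1}ZN^{-1})\big)$$
is $m$-admissible on $\mathcal H$, and it satisfies $F_\alpha(\widehat VS\widehat V^\top)=\mathcal L(V\Phi_\alpha(S)V^\top)$. Let $\mathcal E_\alpha$ be the event that this value is at most $\epsilon'$ for some white $S\in\mathcal S$. If a $t_0$-layered mask is $\epsilon$-feasible, then some $\mathcal E_\alpha$ occurs.

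If every $\mathcal E_\alpha$ has probability at most $e^{-2\Lambda}/|\mathcal G|$, a union bound finishes the proof. Otherwise, fix an $\alpha$ for which the probability is larger, and apply Lemma D.1 to $F_\alpha$. With probability at least $1-e^{-2\Lambda}$, the matrix $\Phi_\alpha(S')$ is supported on $H$, has norm at most $\|\alpha\|_2\le R$, and has loss at most $\epsilon'$. So $H$ is $(\epsilon+\eta/2)$-feasible. ∎
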